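# Set-Point Control for Demand-Side Management: Logarithmic Regret and Learning from a Single Meter

Claude

*Autonomous unpublished manuscript*

**Abstract**

A control unit must make a large population of thermostatically controlled loads follow a daily target, without knowing how consumers behave. Existing online methods treat each device as a general Markov decision process, monitor individual households, and have regret of order $\sqrt T$ over $T$ days. We show that thermostats with convex comfort requirements are much easier to learn. In a homogeneous population, every policy is dominated by a common set-point profile. Moreover, a profile computed from a wrong model of the consumers is exactly optimal in the true model for a nearby target. This yields regret $O(\log T)$ against the best policy of each day, for arbitrary targets and continuous temperatures, with no density or margin assumption. We then remove household monitoring. From the aggregate meter alone, and with no model of the devices, finitely many trackable targets are learned with polylogarithmic regret, even for heterogeneous devices and correlated consumers. For other targets and homogeneous populations, aggregate feedback gives regret $\tilde O(\sqrt T)$ with polynomial dependence on the horizon. Lower bounds show that the rates $\log T$ and $\sqrt T$ are optimal.

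**Keywords:** Thermostatically controlled loads, Online learning, Convex order, Bandit feedback

## 1 Introduction

A grid powered by wind and sun needs demand that can follow supply. Thermostatically controlled loads (TCLs), such as water-heaters, can provide it because they store heat. How much they can provide depends on consumer behavior, which the operator does not know.

Marin Moreno, Brégère, Gaillard and Oudjane [1] turned this into an online learning problem. Each day a control unit receives a target, broadcasts a policy, and observes the hot water draws of $M$ devices. For targets taken from a finite list, their algorithm OTT pays a polylogarithmic regret for the changes of target and $\tilde O(\sqrt{T/M})$ for its ignorance of the consumers.

Their work leaves three questions. Is $\sqrt T$ the true price of unknown behavior? Must households be monitored? Must they be statistically identical? We answer these questions using the physics of a thermostat, which a general Markov decision process (MDP) ignores.

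- **Set-points suffice.** In a homogeneous population, the load of any policy is also produced by broadcasting $N$ temperatures, one per time step. This loses no comfort under any convex criterion (Theorem 3.1).
- **The whole regret is logarithmic.** An error on the consumers is equivalent to an error on the target (Proposition 4.2), and so costs only its square. With monitored devices, the regret after the first day is $O(N^3\log(T)/M)$ for arbitrary targets, trackable or not (Theorem 4.1). This is impossible in general MDPs (Remark 6.2).
- **One meter suffices.** From the aggregate load alone, trackable targets are learned with regret $O(\log^3T)$ each, in any population (Theorem 5.2). For general targets and homogeneous populations, the optimal rate under aggregate feedback is $\tilde\Theta(\sqrt{T/M})$ (Theorems 5.3 and 6.1).

We use the physical equation of [1] with two changes. A heater may switch off within a time step, and quality of service is expressed by a temperature band and a convex penalty. Section 7 compares the two models.

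### 1.1 Problem Context

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{med}$ for the median of three numbers. The letter $C$ denotes absolute constants.

A day has $N$ steps. At step $n$, heat losses and draws bring a device to temperature $s_n$. It then heats for a fraction $u_n\in[0,1]$ of the step:

$$s_n=A_n\theta_{n-1}+B_n,\qquad \theta_n=s_n+\sigma u_n. \tag{1}$$

The pair $(A_n,B_n)\in[0,1]\times\mathbb R$ is the external noise. We take $A_1=0$, so that $B_1$ carries the initial condition, which is redrawn daily as in [1].

A policy $\pi$ chooses $u_n$ from the noise up to step $n$ and from private randomness. It is *admissible* if all $\theta_n$ lie almost surely in a given band $I=[\theta_{\min},\theta_{\max}]$. Its mean field load and its discomfort are

$$y^\pi=(\mathbb E u_n)_{n\in[N]},\qquad D(\pi)=\sum_{n=1}^N\mathbb E\,\varphi_n(\theta_n).$$

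The functions $\varphi_n:I\to\mathbb R$ are convex and Lipschitz, with minimum $0$. They may all be zero.

**Offline optimization problem.** For a target $\gamma\in[0,1]^N$, minimize over admissible policies the loss

$$\ell(\pi;\gamma)=\|y^\pi-\gamma\|^2+D(\pi). \tag{2}$$

**Online learning problem.** The law of the noise is unknown. On day $t$ the control unit receives a target $\gamma^t$, which may depend on the past, and broadcasts $\pi^t$. Its regret is

$$R_T=\sum_{t=1}^T\Big(\ell(\pi^t;\gamma^t)-\min_\pi\ell(\pi;\gamma^t)\Big).$$

### 1.2 Related Work

The guarantees known for online convex reinforcement learning are of order $\sqrt T$ [1–3], or $T^{3/4}$ without daily resets [4]. The rate $\sqrt T$ is optimal for MDPs with observed exogenous noise [5]. When only the total reward of an episode is observed, the regret in general MDPs is exponential in the horizon [6]. Polynomial bounds exist for special problems such as prophet inequalities [7]. Load tracking from aggregate observations is studied in [8, 9] with parametric response models, and [8] obtains fast rates for attainable targets.

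Set-point control [10] and the rule of heating the coldest devices first [11] are classical. Theorem 3.1 is a mean field relative of the coupling arguments for serving longest queues [12]. For linear costs, the optimality of set-points is the base-stock theorem of capacitated inventory control [13].

Propagating sampling errors through the derivatives of value functions is an idea of [14, 15], where it gives excess cost of order $m^{-1/2}$ from $m$ samples. Faster rates for the newsvendor problem require conditions on the demand law [16]. Our new step is to absorb the errors into prices, and then into the target. This gives excess cost of order $1/m$ without such conditions.

Appendix A uses optimization from membership queries [17] and barycentric spanners [18]. As in [19], it evaluates poor decisions only coarsely. The second lower bound adapts the uninformative-price construction of [20].

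## 2 General Problem Formulation

A *population* is a probability law for $(\sigma,A_1,B_1,\dots,A_N,B_N)$. It may mix different devices and households, and the noise may be dependent over time. The temperature unit is chosen so that $\sigma\ge1$, and we fix $\kappa\ge\max(1,\theta_{\max}-\theta_{\min})$.

A *profile* $c\in I^N$ defines the policy that heats until the temperature reaches $c_n$:

$$\theta_n=\operatorname{med}(s_n,\;c_n,\;s_n+\sigma). \tag{3}$$

We write $y(c)$, $D(c)$ and $\ell(c;\gamma)$ for its load, discomfort and loss. In (3), $\theta_n$ is nondecreasing and 1-Lipschitz in $s_n$, while $u_n$ is nonincreasing in $s_n$. A target is *trackable* if it equals $y(c)$ for some $c$.

**Assumption H (homogeneous population).** The gain $\sigma$ is deterministic. The pairs $(A_n,B_n)$ are independent, with laws $h=(h_n)_{n\in[N]}$. Almost surely,

$$\theta_{\min}-\sigma\le A_nz+B_n\le\theta_{\max}\qquad\text{for all }z\in I.$$

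Homogeneity and independence are also assumed in [1]. The last condition says that the band can be held, and it makes every profile admissible. Under Assumption H we fix a bound $\Lambda\ge\sigma\sum_n\operatorname{Lip}(\varphi_n)$. All losses then lie in $[0,N+\Lambda\kappa]$.

We consider two kinds of feedback.

**Monitored devices (Section 4).** The gain $\sigma$ and the functions $\varphi_n$ are known. Each day, the control unit observes the noise of $M$ independent devices.

**Single meter (Section 5).** The control unit knows only $I$, $\kappa$, $\Lambda$, $M$ and $T$. After day $t$ it reads

$$Y_n^t=y_n^{\pi^t}+\xi_n^t,\qquad n\in[N].$$

If the loss has a discomfort term, it also reads the single number $Z^t=D(\pi^t)+\Lambda\kappa\,\xi_0^t$. Given the past, each error satisfies $\mathbb E\exp(x\xi_n^t)\le\exp(x^2/(2M))$ for all real $x$. By Hoeffding's lemma, this covers averages over $M$ independent devices, identical or not.

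## 3 Offline Optimization Setting

### 3.1 Reduction to Set-Point Profiles

Write $X\preceq X'$ if $\mathbb Ef(X)\le\mathbb Ef(X')$ for all convex $f$. For bounded variables with equal means, this holds if and only if $\mathbb E(X-z)_+\le\mathbb E(X'-z)_+$ for all $z$. At each $z$, that inequality is equivalent to $\mathbb E(z-X)_+\le\mathbb E(z-X')_+$.

**Theorem 3.1.** *Under Assumption H, for every admissible $\pi$ there is a profile $c$ such that $y(c)=y^\pi$ and $\theta_n^c\preceq\theta_n^\pi$ for all $n$.*

*Proof.* We choose $c_n$ by induction on $n$. Primes refer to $\pi$. We have $s_n\preceq s'_n$: for $n=1$ the two are equal, and for $n>1$ this follows from independence and the convexity of $z\mapsto\mathbb Ef(A_nz+B_n)$.

The load at step $n$ is continuous in $c_n$. Its values at $\theta_{\min}$ and $\theta_{\max}$, multiplied by $\sigma$, satisfy

$$\mathbb E(\theta_{\min}-s_n)_+\le\mathbb E(\theta_{\min}-s'_n)_+\le\sigma y_n^\pi,$$

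$$\mathbb E\min(\sigma,\theta_{\max}-s_n)\ge\mathbb E\min(\sigma,\theta_{\max}-s'_n)\ge\sigma y_n^\pi .$$

The last inequality in each line uses admissibility. Hence some $c_n\in I$ gives the load $y_n^\pi$, and then $\mathbb E\theta_n=\mathbb E\theta'_n$.

Since $s'_n\le\theta'_n\le s'_n+\sigma$, Eq. (3) gives

$$\mathbb E(z-\theta_n)_+=\mathbb E(z-\sigma-s_n)_+\le\mathbb E(z-\sigma-s'_n)_+\le\mathbb E(z-\theta'_n)_+\quad\text{for }z\le c_n,$$

$$\mathbb E(\theta_n-z)_+=\mathbb E(s_n-z)_+\le\mathbb E(s'_n-z)_+\le\mathbb E(\theta'_n-z)_+\quad\text{for }z\ge c_n.$$

Thus $\theta_n\preceq\theta'_n$. ∎

Under Assumption H, the trackable targets are therefore exactly the loads of admissible policies. By compactness of $I^N$, some profile solves Problem (2).

### 3.2 Prices and Equilibria

In this subsection and in Section 4, Assumption H holds and we rescale so that $\sigma=1$.

Given prices $\lambda\in\mathbb R^N$, set $V_{N+1}=0$. For $z\in I$ and $s\in[\theta_{\min}-1,\theta_{\max}]$, define

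$$H_n(z)=\varphi_n(z)+\mathbb EV_{n+1}(A_{n+1}z+B_{n+1}),\qquad W_n(z)=H_n(z)+\lambda_nz,$$

$$V_n(s)=\min_{z\in I\cap[s,s+1]}W_n(z)-\lambda_ns. \tag{4}$$

These functions are convex, by backward induction. If $c_n$ minimizes $W_n$ on $I$, the minimum in (4) is attained at $\Phi_n(s)=\operatorname{med}(s,c_n,s+1)$, so that

$$V_n(s)=H_n(\Phi_n(s))-\lambda_n\big(s-\Phi_n(s)\big). \tag{5}$$

We call $(c,\lambda)$ an *equilibrium* for $(h,\gamma)$ if each $c_n$ minimizes $W_n$ on $I$ and $\lambda=2(y(c)-\gamma)$.

**Lemma 3.2.** *For every $\gamma\in\mathbb R^N$ an equilibrium exists. Every equilibrium satisfies, for all admissible $\pi$,*

$$\ell(\pi;\gamma)\ge\ell(c;\gamma)+\|y^\pi-y(c)\|^2. \tag{6}$$

*Proof.* For any prices and any admissible $\pi$, telescoping gives

$$\langle\lambda,y^\pi\rangle+D(\pi)=\mathbb EV_1(s_1)+\sum_n\mathbb E\Big[W_n(\theta_n)-\min_{I\cap[s_n,s_n+1]}W_n\Big]. \tag{7}$$

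At an equilibrium the brackets vanish for $c$, so $c$ minimizes the left side. Expanding the square in (2) gives (6).

For existence, let $c^0$ be an optimal profile and set $\lambda=2(y(c^0)-\gamma)$. Mix $c^0$ with any admissible policy and differentiate in the mixing weight. This shows that $c^0$ minimizes the left side of (7), so its brackets vanish almost surely.

Let $c_n$ be the minimizer of $W_n$ closest to $c_n^0$. We claim that $c$ and $c^0$ have the same trajectory almost surely, which makes $(c,\lambda)$ an equilibrium. Suppose that they agree before step $n$ and that $c_n^0<c_n$; the other case is symmetric. If their temperatures at step $n$ differ, then $\theta_n^0<\theta_n\le c_n$. Since $W_n$ is strictly decreasing on $[\theta_{\min},c_n]$, the bracket of $c^0$ is then positive. This has probability zero. ∎

### 3.3 Substitution of Heat over Time

Extra heat delivered now displaces at most the same amount later. This holds path by path, and so in any population.

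**Lemma 3.3.** *In any population, let $c'$ differ from $c$ only in coordinate $k$, with $c'_k\ge c_k$. Then the loads before step $k$ agree, and*

$$\sum_{n>k}|y_n(c')-y_n(c)|\;\le\;y_k(c')-y_k(c)\;\le\;c'_k-c_k.$$

*Proof.* Run both profiles on the same noise and let $b_n=\theta'_n-\theta_n$. Then $b_k=\sigma(u'_k-u_k)\in[0,c'_k-c_k]$. For $n>k$, the monotonicity properties of (3) give $b_n\ge0$ and

$$0\le\sigma(u_n-u'_n)=A_nb_{n-1}-b_n\le b_{n-1}-b_n.$$

Sum over $n>k$, divide by $\sigma\ge1$, and take expectations. ∎

## 4 Online Learning Setting: Monitored Devices

### 4.1 Algorithm and Regret Bound

> **Algorithm 1: Set-Point Tracker (SPT)**
>
> On day 1, broadcast any profile. On each day $t\ge2$:
> 1. Let $\hat h_n$ be the empirical law of the $M(t-1)$ observed pairs $(A_n,B_n)$.
> 2. Receive $\gamma^t$ and compute an equilibrium $(c^t,\lambda^t)$ for $(\hat h,\gamma^t)$.
> 3. Broadcast $c^t$.

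**Theorem 4.1 (Main result).** *Under Assumption H, for every adaptive sequence of targets in $[0,1]^N$, SPT satisfies*

$$\mathbb ER_T\le N+\Lambda\kappa+C\,(3+\Lambda)^2\,\frac{N^3(1+\log T)}{M}.$$

*With probability $1-\delta$, the same bound holds for $R_T$ with the last term multiplied by $\log(eNT/\delta)$.*

The proof rests on a deterministic statement. Define

$$\rho_n=\sup_\Gamma|h_n(\Gamma)-\hat h_n(\Gamma)|,\qquad\rho=\sum_n\rho_n,$$

where $\Gamma$ ranges over the intersections of two open or closed half-planes of $\mathbb R^2$.

**Proposition 4.2.** *Let $h$ and $\hat h$ satisfy Assumption H, and let $(c,\hat\lambda)$ be an equilibrium for $(\hat h,\gamma)$ with $\gamma\in[0,1]^N$. Then there are $\lambda$ and $\gamma'$ such that $(c,\lambda)$ is an equilibrium for $(h,\gamma')$ and*

$$\|\gamma'-\gamma\|_\infty\le(3+\Lambda)\rho.$$

*Consequently, under the true law $h$,*

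$$\ell(c;\gamma)-\min_\pi\ell(\pi;\gamma)\le N(3+\Lambda)^2\rho^2.$$

There are as many prices as set-points. Each price can therefore be adjusted to make its own set-point exactly optimal. The point of the proof is that these adjustments are not amplified from one step to the next.

### 4.2 Proof of Proposition 4.2

Hats denote quantities computed with $\hat h$ and $\hat\lambda$. Put $L_0=2+\Lambda$.

*Preliminaries.* Let $\psi$ be monotone with values in $[0,1]$. Write $\psi$ and $A_n$ as integrals of the indicators of their level sets. This gives, for every $z\in I$,

$$\big|(\mathbb E-\hat{\mathbb E})\,\psi(A_nz+B_n)\big|\le\rho_n,\qquad\big|(\mathbb E-\hat{\mathbb E})\,A_n\psi(A_nz+B_n)\big|\le\rho_n. \tag{8}$$

The functions $\Phi_n(s)$ and $s-\Phi_n(s)$ are nondecreasing and sum to $s$. Hence, for any Lipschitz $F$ and real $x$,

$$\operatorname{Lip}\Big(s\mapsto F(\Phi_n(s))-x\,(s-\Phi_n(s))\Big)\le\max\big(\operatorname{Lip}F,\,|x|\big). \tag{9}$$

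We have $|\hat\lambda_n|\le2$ and $\operatorname{Lip}\hat H_n\le\operatorname{Lip}\varphi_n+\operatorname{Lip}\hat V_{n+1}$. By (5) and (9), it follows that $\operatorname{Lip}\hat V_n\le L_0$ for all $n$.

*Step 1: Loads.* Replace $\hat h_k$ by $h_k$, one index at a time. For $k\le n$, the conditional mean of $u_n$ given $s_k$ is a nonincreasing function with values in $[0,1]$. Conditioning on $\theta_{k-1}$ and applying (8), we see that the replacement changes $y_n$ by at most $\rho_k$. Thus

$$\|y(c)-\hat y(c)\|_\infty\le\rho.$$

*Step 2: Prices.* Let $e_n=2L_0\sum_{k>n}\rho_k$. We choose $\lambda_N,\dots,\lambda_1$ in this order, maintaining the property that $H_n-\hat H_n$ is $e_n$-Lipschitz. It holds for $n=N$, since $H_N=\hat H_N=\varphi_N$.

Suppose that it holds at step $n$. The point $c_n$ minimizes $\hat H_n(z)+\hat\lambda_nz$ on $I$. So the convex function $H_n(z)+\hat\lambda_nz$ has, at $c_n$, right derivative at least $-e_n$ if $c_n<\theta_{\max}$, and left derivative at most $e_n$ if $c_n>\theta_{\min}$. Its subdifferential relative to $I$ therefore meets $[-e_n,e_n]$. We can thus choose $\lambda_n$ with

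$$|\lambda_n-\hat\lambda_n|\le e_n\qquad\text{and}\qquad c_n\in\arg\min_IW_n.$$

Eq. (5) now holds in both models with the same $\Phi_n$. By (9), $V_n-\hat V_n$ is $e_n$-Lipschitz. Next,

$$(H_{n-1}-\hat H_{n-1})(z)=\mathbb E(V_n-\hat V_n)(A_nz+B_n)+(\mathbb E-\hat{\mathbb E})\hat V_n(A_nz+B_n).$$

The first term is $e_n$-Lipschitz because $0\le A_n\le1$. The second is Lipschitz, with right derivative $(\mathbb E-\hat{\mathbb E})A_n\hat V'_n(A_nz+B_n)$, where $\hat V'_n$ is the right derivative of $\hat V_n$. The positive and negative parts of $\hat V'_n$ are monotone with values in $[0,L_0]$. By (8), this derivative is at most $2L_0\rho_n$ in absolute value.

This completes the induction, and gives $\|\lambda-\hat\lambda\|_\infty\le2L_0\rho$.

*Final step.* Set $\gamma'=y(c)-\lambda/2$. Then $(c,\lambda)$ is an equilibrium for $(h,\gamma')$. Since $\gamma=\hat y(c)-\hat\lambda/2$, we get $\|\gamma'-\gamma\|_\infty\le(1+L_0)\rho$.

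For an admissible $\pi$, put $v=y(c)-y^\pi$. By (6),

$$\begin{aligned}\ell(c;\gamma)-\ell(\pi;\gamma)&=\ell(c;\gamma')-\ell(\pi;\gamma')+2\langle\gamma'-\gamma,v\rangle\\&\le-\|v\|^2+2\langle\gamma'-\gamma,v\rangle\le\|\gamma'-\gamma\|^2.\end{aligned}$$

This proves the proposition. ∎

### 4.3 Proof of Theorem 4.1

Intersections of two half-planes form a class of finite VC dimension. The VC inequality [21, Theorem 8.3.23] and McDiarmid's inequality show that, with $m$ samples, $\rho_n\le C\sqrt{\log(e/\delta)/m}$ with probability $1-\delta$. Hence $\mathbb E\rho^2\le CN^2/m$.

The empirical laws satisfy Assumption H almost surely, and Proposition 4.2 holds for all targets at once. Apply it with $m=M(t-1)$ and sum over $t\ge2$. The first day costs at most $N+\Lambda\kappa$. A union bound over $n$ and $t$ gives the second claim. ∎

**Remark 4.3 (Computation).** It suffices to compute $c^t$ to inverse polynomial accuracy, since $\ell$ is Lipschitz in $c$. This can be done in polynomial time. Add $(z-\theta_{\min})^2/(NT\kappa^2)$ to each $\varphi_n$. This changes the regret by at most 1, increases $\Lambda$ by at most 2, and makes each $W_n$ strongly convex. The equilibrium prices maximize the strongly concave function

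$$\lambda\mapsto\hat{\mathbb E}\hat V_1(s_1)-\langle\lambda,\gamma\rangle-\|\lambda\|^2/4$$

on $[-2,2]^N$. The functions in (4) are Lipschitz and univariate, so this function can be evaluated on a grid and then maximized by [17]. Strong concavity and convexity turn errors in values into errors in $\lambda$ and $c$.

## 5 Online Learning Setting: a Single Meter

As in [1], the targets now belong to a set of $J$ profiles. We run one copy of the algorithm for each target, on the days when it appears.

### 5.1 Learning by Sweeps

Put $a=\frac2M\log\frac{4(N+1)T^2}{\delta}$. Let $\mathcal E$ be the event that every average of an error $\xi_n$, over $k$ consecutive appearances of one target, is at most $\sqrt{a/k}$ in absolute value. Azuma's inequality and a union bound over $n$, $k$ and the starting day give $\mathbb P(\mathcal E)\ge1-\delta/2$.

A sweep adjusts the set-points in chronological order, so as to approach a load $z\in\mathbb R^N$.

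> **Algorithm 2: Sweep$(c,z,\omega)$**
>
> For $n=1,\dots,N$, set $[lo,hi]=I$ and repeat:
> 1. Set $c_n=(lo+hi)/2$. If $hi-lo\le\omega$, move to the next $n$.
> 2. *Probe.* Play $c$ until, after $k$ days, the mean reading satisfies $|\bar Y_n-z_n|>\sqrt{a/k}$, or until $\sqrt{a/k}\le\omega/2$.
> 3. If $\bar Y_n-z_n>\sqrt{a/k}$, set $hi=c_n$. If $\bar Y_n-z_n<-\sqrt{a/k}$, set $lo=c_n$. Otherwise move to the next $n$.
>
> Return $c$.

We always run sweeps with $\omega_j=2^{-j}$ for $j=1,2,\dots$, each starting from the output of the previous one. The first starts from any profile. Write

$$e(c)=\|y(c)-z\|_1,\qquad d(z)=\min_ce(c).$$

**Lemma 5.1.** *In any population, the following hold on $\mathcal E$.*

*(i) The output of sweep $j$ satisfies $e(c)\le d(z)+2N\omega_j$.*

*(ii) Sweep $j$ makes at most $N(j+\lceil\log_2\kappa\rceil)$ probes. For each probe there is $r\in[\omega_j,1]$ such that it lasts at most $1+4a/r^2$ days and plays a profile with $e(c)\le d(z)+6Nr$.*

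*Proof.* Call $y_n(c)-z_n$ the residual at step $n$. Suppose that changing only $c_n$ moves it from $x$ to $x'$. By Lemma 3.3, $e$ increases by at most

$$|x'|-|x|+|x'-x|=2\operatorname{dist}(x',[0,x])\le2\min(|x'|,1), \tag{10}$$

where $[0,x]$ is the segment between $0$ and $x$.

Given $c_1,\dots,c_{n-1}$, the attainable residuals form an interval. Its point $x^\circ$ closest to $0$ lies in $[0,x]$ for every attainable $x$. Call $c_n$ *settled* if its residual is within $\omega_j$ of $x^\circ$. By (10), replacing any value of $c_n$ by a settled one increases $e$ by at most $2\omega_j$.

Every value accepted by the sweep is settled. Indeed, the residual is nondecreasing and 1-Lipschitz in $c_n$, and all sign decisions are correct on $\mathcal E$. So $[lo,hi]$ always contains a value with residual $x^\circ$, which handles acceptance at line 1. At line 3, the accepted residual $x'$ satisfies $|x'|\le\omega_j$, and $x^\circ\in[0,x']$.

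For (i), start from a minimizer of $e$ and replace its coordinates, in chronological order, by those of the output. Each replacement costs at most $2\omega_j$.

For (ii), the number of probes is that of a bisection. The sweep starts with $e\le d(z)+4N\omega_j$. This follows from (i) if $j\ge2$, and from $e\le d(z)+N$ if $j=1$.

Consider a probe at step $n$ with residual $x'$, and set $r=\max(\omega_j,\min(|x'|,1))$. By (10), the probed profile has

$$e\le d(z)+4N\omega_j+2(n-1)\omega_j+2r\le d(z)+6Nr.$$

On $\mathcal E$, the probe stops at the latest when $\sqrt{a/k}<\max(|x'|,\omega_j)/2$. ∎

### 5.2 Trackable Targets in Any Population

**Theorem 5.2.** *Consider any population and any $J$ trackable targets. For each target $\gamma$, run $\lceil\log_2T\rceil$ sweeps with $z=\gamma$, and then keep the resulting profile. With probability $1-\delta$,*

$$\sum_{t=1}^T\|y(c^t)-\gamma^t\|^2\le C\,JN^2\log^2(2\kappa T)\Big(1+\frac{N\log(2NT/\delta)}{M}\Big).$$

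*Proof.* Here $d(\gamma)=0$, and one day costs at most $\min(N,e(c)^2)$. By Lemma 5.1, a probe costs at most

$$N+\frac{4a}{r^2}(6Nr)^2=N+144N^2a.$$

There are at most $CN\log^2(2\kappa T)$ probes per target. The final profile has $e\le2N/T$, so it costs at most $4N^2$ in total. ∎

The theorem uses no part of Assumption H. In particular, it allows draws too large for the band to be held.

### 5.3 General Targets

When the target is not trackable, or comfort enters the loss, the best load $z$ is itself unknown. By Theorem 3.1, finding it is a convex problem, and sweeps can evaluate its objective.

**Theorem 5.3.** *Under Assumption H, there is a polynomial-time algorithm with single-meter feedback such that, for any $J$ targets in $[0,1]^N$, with probability $1-\delta$,*

$$R_T\le P\cdot\Big(J+\sqrt{JT/M}\Big),$$

*where $P$ is a polynomial in $N$, $\kappa$, $\Lambda$ and $\log(MT/\delta)$.*

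The proof is in Appendix A. The difficulty is that the control unit chooses set-points, in which the loss is not convex, and does not know which loads are feasible.

## 6 Lower Bounds

**Theorem 6.1.** *There is an absolute constant $C_0>0$ with the following property. For every algorithm that plays admissible policies, there are instances satisfying Assumption H, with $\varphi_n=0$ and a single target, on which:*

*(a) with monitored devices, $\mathbb ER_T\ge C_0N\log(T)/M$;*

*(b) with a single meter, $N=2$ and independent $\mathcal N(0,1/M)$ reading errors, $\mathbb ER_T\ge C_0\sqrt{T/M}$.*

The proof is in Appendix B. Thus Theorem 4.1 is optimal in $T$ and $M$ after the first day. Giving up household data changes the worst-case rate from $\log T$ to $\sqrt T$.

**Remark 6.2.** The quadratic loss alone does not explain Theorem 4.1. Take a general MDP with observed noise, one step and two actions. The actions produce Bernoulli loads with means $\frac12\pm\alpha$, in unknown order, and the target is $0$. For $\alpha\le\frac14$, the excess loss is at least $\alpha$ times the probability of the wrong action. The usual two-point argument, with $\alpha$ of order $(MT)^{-1/2}$, gives regret $\Omega(\sqrt{T/M})$.

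## 7 Water-Heater Model

Up to notation, the discretized equation of [1] is

$$\theta_n=\theta_{n-1}-\beta(\theta_{n-1}-T_{\rm amb})-w_n(\theta_{n-1}-T_{\rm in})+\sigma u_n.$$

Here $\beta$ is the loss rate and $w_n\in[0,1-\beta]$ is the fraction of the tank that is drawn. This is Eq. (1) with $A_n=1-\beta-w_n$ and $B_n=\beta T_{\rm amb}+w_nT_{\rm in}$.

**Quality of service.** If one step of heating can offset the losses of one step, Assumption H allows $I$ to be the deadband $[T_{\min},T_{\max}]$. For arbitrary draws, it allows any band containing $T_{\rm in}$, $T_{\rm amb}$ and the initial temperatures. Cold water is then penalized through $\varphi_n$, for instance by a multiple of $(T_{\min}-z)_+$.

In [1], a device is instead forced On below $T_{\min}$. With large draws this constraint is not convex, and Theorems 3.1, 4.1 and 5.3 do not impose it. The profiles of Theorem 5.2, with $I=[T_{\min},T_{\max}]$, do keep heating whenever the temperature is below $T_{\min}$.

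**Comparator.** If the band contains their trajectories, all the On-Off policies of [1] are admissible. They remain dominated when temperatures are rounded without bias, as in [1]. Such rounding moves up in the order $\preceq$, so the induction in Theorem 3.1 still applies.

**On-Off devices.** A device that must stay On or Off for a whole step can simulate (3) from its own noise. It draws $U$ uniformly on $[0,1]$ and plays

$$m_n=\lfloor U+u_1+\dots+u_n\rfloor-\lfloor U+u_1+\dots+u_{n-1}\rfloor\in\{0,1\}.$$

Then $\mathbb Em_n=\mathbb Eu_n$, so the load is unchanged. The temperature error is $\sigma\sum_{k\le n}A_{k+1}\cdots A_n(m_k-u_k)$. The weights are nondecreasing in $k$ and at most 1, and every sum of consecutive terms $m_k-u_k$ lies in $(-1,1)$. By Abel summation, the error is at most $\sigma$.

## 8 Conclusion and Future Works

For a homogeneous population with convex comfort requirements, unknown consumer behavior costs $\Theta(\log T)$ when some devices are monitored, and $\tilde\Theta(\sqrt T)$ when only aggregates are seen. For trackable targets, polylogarithmic regret requires neither monitoring, nor a device model, nor homogeneity.

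Several questions remain. The bounds of Theorems 4.1 and 6.1(a) differ by a factor $N^2$, and the polynomial in Theorem 5.3 is large. The single-meter results need finitely many targets. Finally, we have kept the daily reset of [1] and have not limited the number of switches.

## Appendix A: Proof of Theorem 5.3

Fix one target, omit it from the notation, and let $\ell^*$ be the optimal loss. We work on $\mathcal E$. The notation $\tilde O$ hides polynomials in $N,\kappa,\Lambda$ and $\log(MT/\delta)$. A parameter $\eta\le1/20$, inverse polynomial in $N$, is fixed in Step 3.

**Step 1: A convex surrogate.** We first show that

$$|D(c)-D(c')|\le\Lambda\|y(c)-y(c')\|_1. \tag{11}$$

Run both profiles on the same noise. If $c_n\ge c'_n$, then (3) gives $(\theta'_n-\theta_n)_+\le(s'_n-s_n)_+$. Hence

$$\mathbb E|\theta_n-\theta'_n|=2\mathbb E(\theta'_n-\theta_n)_++\mathbb E(\theta_n-\theta'_n)\le\mathbb E|s_n-s'_n|+\sigma|y_n(c)-y_n(c')|.$$

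The case $c_n<c'_n$ is symmetric. Since $|s_n-s'_n|\le|\theta_{n-1}-\theta'_{n-1}|$, induction gives $\mathbb E|\theta_n-\theta'_n|\le\sigma\|y(c)-y(c')\|_1$, and (11) follows.

Let $K=\{y(c):c\in I^N\}$ and define $f(y(c))=\ell(c)$. By (11) and Theorem 3.1, $f$ is well defined and equals $\min\{\ell(\pi):y^\pi=y\}$. Policies can be mixed, so $K$ and $f$ are convex. Moreover, $f$ is $L_0$-Lipschitz for $\|\cdot\|_1$, with $L_0=2+\Lambda$.

Put $L=2L_0/\eta$, and for $z\in\mathbb R^N$ define

$$G(z)=\min_{y\in K}\big(f(y)+L\|y-z\|_1\big),\qquad\Delta(z)=G(z)-\ell^*.$$

Then $G$ is convex and $L$-Lipschitz for $\|\cdot\|_1$, its minimum is $\ell^*$, and $\Delta(z)\ge L\,d(z)$.

For any profile $c$ and any $y\in K$, the Lipschitz property gives

$$f(y)+L\|y-z\|_1\ge\ell(c)-L_0e(c)+(L-L_0)d(z).$$

Since $2L_0d(z)\le\eta\Delta(z)$, we obtain

$$0\le\ell(c)+Le(c)-G(z)\le2L\big(e(c)-d(z)\big)+\eta\Delta(z). \tag{12}$$

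**Step 2: Comparisons with small regret.** Fix $\epsilon>0$ and a threshold $b\le\ell^*+5\epsilon$. The routine Compare$(z,b)$ runs sweeps toward $z$. After sweep $j$ it plays the output for $\lceil a/\omega_j^2\rceil$ days, clips the mean reading $\bar Y$ to $[0,1]^N$, and computes

$$v_j=\|\bar Y-\gamma\|^2+\bar Z+L\|\bar Y-z\|_1.$$

Let $Q=7LN+\Lambda\kappa$. By $\mathcal E$, Lemma 5.1(i) and (12),

$$|v_j-G(z)|\le Q\omega_j+\eta\Delta(z). \tag{13}$$

The routine answers *above* if $v_j>b+Q\omega_j+5\eta\epsilon$. Otherwise it answers *below* if $Q\omega_j\le\eta\epsilon$, and continues if not.

If $G(z)\le b$, then $\Delta(z)\le5\epsilon$, and (13) shows that the answer is *below*. If the routine does not answer *above* at level $j$, then (13) gives

$$\Delta(z)\le6\epsilon+3Q\omega_j. \tag{14}$$

So the answer *below* implies $\Delta(z)\le7\epsilon$. By (12) and (13), the final estimate $v_j$ and the final profile $c$ then satisfy

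$$G(z)\le b+14\eta\epsilon,\qquad|v_j-G(z)|\le8\eta\epsilon,\qquad\ell(c)\le G(z)+8\eta\epsilon. \tag{15}$$

We now bound the regret of one call. A level $j\ge2$ is reached only if $2Q\omega_j>\eta\epsilon$. Then (14), at level $j-1$, gives $\Delta(z)\le13Q\omega_j/\eta$. By (12) and Lemma 5.1(ii), a probe with parameter $r\ge\omega_j$ has daily regret at most

$$(1+\eta)\Delta(z)+12LNr=\tilde O(r).$$

It lasts at most $1+4a/r^2$ days, so it costs $\tilde O(1+a/\omega_j)$. The same holds for the days used to compute $v_j$. Level 1 lasts $\tilde O(1)$ days.

Step 4 shows that $\log(1/\epsilon)$ is at most logarithmic in $MT$, so there are $\tilde O(1)$ levels and probes. One call therefore costs $\tilde O(1+1/(M\epsilon))$.

**Step 3: Halving the error.** Suppose that we know $z_0$ and $v$ with $\Delta(z_0)\le\epsilon$ and $|v-G(z_0)|\le\epsilon$. We find $z_1$ with $\Delta(z_1)\le\epsilon/2$, using $\tilde O(1)$ comparisons.

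Let $p=N+1$ and

$$\Omega=\big\{(w,\tau)\in\mathbb R^p:\ \tau\le1,\ \ G(z_0+w)\le v+(2+\tau)\epsilon\big\}.$$

This set is convex, and all its thresholds are at most $\ell^*+5\epsilon$. On $\Omega$ we have $\tau\ge-4$ and $\|w\|_\infty\le1+6\epsilon$. It contains $0$, the last coordinate vector, and the other coordinate vectors multiplied by $\epsilon/L$.

Checking $\tau\le1$ and calling Compare gives a test that accepts every point of $\Omega$. The second constraint has slack at least $\epsilon$ at the origin. So, by (15) and convexity, every accepted point $x$ satisfies $x/(1+14\eta)\in\Omega$.

We use the following consequence of [17, Theorems 14 and 15].

> There is an absolute constant $k_0$ with the following property. Let $\Omega'\subset\mathbb R^p$ be convex and lie between known concentric balls of radii $R_0\le1\le R_1$. Let $\zeta\in(0,R_0/4)$. Suppose that a test accepts all points of $\Omega'$, and only points within distance $(\zeta R_0/(pR_1))^{k_0}$ of it. Given a unit vector $q$, a randomized algorithm returns, with probability at least $1/2$, a point $x$ within distance $\zeta$ of $\Omega'$ such that $\langle q,x\rangle\ge\max_{\Omega'}\langle q,\cdot\rangle-\zeta$. Its number of tests and operations is polynomial in $p$ and $\log(R_1/(R_0\zeta))$.

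Our test is too coarse to apply this to $\Omega$ directly, so we first find good coordinates. We maintain a basis of $\mathbb R^p$ made of points of $\Omega$, starting with the vectors above.

In the coordinates of this basis, let $\Omega'=\Omega\cap[-4,4]^p$. It contains the standard simplex, so we may take $R_0=1/(2p)$ and $R_1=5\sqrt p$. Restricted to the cube, our test has precision $56\eta\sqrt p$.

Move the output $x$ toward the center of the balls by the fraction $\zeta/R_0$. If the run succeeded, the resulting point lies in $\Omega'$. Repeat $\tilde O(1)$ times, discard rejected points, divide the others by $1+14\eta$, and keep the best.

For suitable $\zeta$ and $\eta$, both inverse polynomial in $p$, this yields a point of $\Omega'$ that is optimal within $1/(8\sqrt p)$. We choose the number of repetitions so that the total failure probability over the whole algorithm is at most $\delta/2$.

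Apply this procedure to maximize and minimize each coordinate. If it finds a point whose $i$-th coordinate has absolute value at least 2, replace the $i$-th basis vector by that point and start again. Each replacement at least doubles the absolute determinant of the basis. This determinant starts at $(\epsilon/L)^N$ and is at most $(p(5+6\epsilon))^p$, so there are $\tilde O(1)$ replacements.

When no replacement occurs, $\Omega'\subset[-3,3]^p$, and convexity gives $\Omega'=\Omega$. We then minimize $\tau$. In the current coordinates its coefficient vector has norm at most $4\sqrt p$, so we obtain $(w,\tau)\in\Omega$ with $\tau$ within $1/2$ of its minimum $(\ell^*-v)/\epsilon-2$. The point $z_1=z_0+w$ satisfies $\Delta(z_1)\le\epsilon/2$.

**Step 4: Phases.** Start with $z_0=0$, $v=0$ and $\epsilon=LN+N+\Lambda\kappa$. A phase runs Step 3 and then Compare$(z_1,v+3\epsilon)$, which answers *below*. By (15), this provides an estimate of $G(z_1)$ within $\epsilon/2$, and a profile with daily regret at most $\epsilon$. Play this profile for $\lceil1/(M\epsilon^2)\rceil$ days. Then start the next phase from $z_1$ and the new estimate, with accuracy $\epsilon/2$.

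A phase costs $\tilde O(1+1/(M\epsilon))$. Suppose that the target appears $T'$ times. A phase other than the first starts only if $T'\ge1/(4M\epsilon^2)$. Hence there are $\tilde O(1)$ phases, and each costs $\tilde O(1+\sqrt{T'/M})$. Summing over the $J$ targets with the Cauchy–Schwarz inequality proves the theorem. ∎

## Appendix B: Proof of Theorem 6.1

In both parts, $I=[0,1]$ and $\sigma=1$.

**Part (a).** Let $A_n=0$. Let $B_n=0$ with probability $q_n$, and $B_n=1$ otherwise. Draw the $q_n$ independently from a fixed smooth prior on $[\frac13,\frac23]$ that vanishes at the endpoints and has finite Fisher information. The target $\gamma_n=\frac14$ is trackable.

An admissible policy has $u_n=0$ when $B_n=1$. Its load is therefore $y_n=q_nx_n$, where $x_n=\mathbb E[u_n\mid B_n=0]$. Its loss at step $n$ is at least $\frac19\big(x_n-\frac1{4q_n}\big)^2$.

Given the other parameters, $x_n$ depends on $q_n$ only through the $M(t-1)$ past observations of $B_n$. The van Trees inequality [22] bounds its mean squared error below by a constant times $1/(1+M(t-1))$. Summing over $n$ and $t$ proves (a).

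**Part (b).** Let $s_1=0$ and $\gamma=(\frac23,1)$. For $\alpha\in[0,\frac16]$, let $(A_2,B_2)$ equal $(1,0)$ with probability $q=\frac13+\alpha$. Let it equal each of $(0,0)$ and $(0,1)$ with probability $q'=\frac13-\frac\alpha2$.

Consider an admissible policy and write $y_1=\frac12+x$. Let $g_1$ and $g_2$ be the conditional means of $1-\theta_2$ in the first two noise cases. The numbers $x,g_1,g_2$ do not depend on $\alpha$. With $g=qg_1+q'g_2$, we have

$$y_2=\tfrac12-qx-g,\qquad\ell=\tfrac5{18}+(1+q^2)x^2+\alpha x+g(1+2qx+g).$$

Since $|2qx|\le\frac12$, the daily regret is at least

$$(x-x_\alpha)^2+\frac g2,\qquad\text{where }x_\alpha=-\frac{\alpha}{2(1+q^2)}\text{ and }|x_\alpha|\ge\frac{2\alpha}5.$$

Compare the instances with parameters $0$ and $\alpha$. Their first loads agree. Their second loads differ by at most $\alpha(|x|+3g^0)$, where $g^0=(g_1+g_2)/3\le\frac23$. The square of this difference is at most $24\alpha^2(x^2+g^0/2)$. By the chain rule, the Kullback–Leibler divergence between the laws of the two histories is at most $12M\alpha^2\,\mathbb E_0R_T$.

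If $\sum_tx_t^2\ge T\alpha^2/25$, the regret in instance $0$ is at least $T\alpha^2/25$. Otherwise, by the triangle inequality, the regret in instance $\alpha$ is at least $T\alpha^2/25$. The Bretagnolle–Huber inequality gives

$$\mathbb E_0R_T+\mathbb E_\alpha R_T\ge\frac{T\alpha^2}{50}\exp\big(-12M\alpha^2\,\mathbb E_0R_T\big).$$

Take $\alpha^2=1/(36\sqrt{MT})$. Then either $\mathbb E_0R_T\ge\sqrt{T/M}$, or the right side is at least $\exp(-1/3)\sqrt{T/M}/1800$. ∎
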